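# Short Proofs of Conjugacy and Self-Concordance for Zhang's Conic Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the duality theorem behind Zhang's self-dual embedding for convex programming. For any proper convex function $f$, one substitution yields both the conjugate of $F(p,q,x)=-\log p-\log(q-pf(x/p))$ and the dual of the associated cone. No derivatives are used. The computation restores an additive constant missing from the original statement. It also shows that the conjugate is a barrier for the dual cone exactly when the domain of $f^*$ is relatively open. We then reprove Zhang's application to $m$ convex quadratic constraints: a sign change along a line gives self-concordance with the standard constant $2$ and parameter $2m$. Conversely, for a single convex $C^3$ constraint function on $\mathbb R^n$, self-concordance on the whole interior of the cone forces that function to be quadratic.

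**Keywords:** Convex Programming, Dual Cones, Conjugate Functions, Self-Concordant Barrier Functions.

## 1 Introduction

In this paper we simplify the proofs of the two results that support Zhang's embedding method [13]: the duality theorem for its cones and barriers, and self-concordance for convex quadratic constraints.

Self-dual embedding lets an interior point method start without a feasible solution. It goes back to Ye, Todd and Mizuno [12] for linear programs, and Luo, Sturm and Zhang [8] developed it for general cones. Zhang [13] brought inequality constraints into this setting by replacing each constraint function with the cone over its epigraph. Banjac [2] has recently given a different embedding based on perspective functions.

Zhang's main result, Theorem 3.2 of [13], says that the dual cone and the conjugate barrier are obtained by repeating the construction with the conjugate function. The assertion about cones is classical (Rockafellar [11, Theorem 14.4]), and Zhang credits Brinkhuis for pointing it out. The proof in [13], which is the only one we know for the general barrier formula, first checks two inclusions between cones. It then computes the gradient of the barrier, inverts the gradient map, and integrates. This needs differentiability of both the function and its conjugate. Kapelevich, Andersen and Vielma [7] also use gradient inversion, for several related cones.

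Self-concordance is proved in Theorems 4.2 and 4.3 of [13] by a case analysis with explicit third derivatives, which gives the constant $5.7$. The shortest alternative we know factors the Hessian of the constraint and maps the cone linearly into a second order cone, whose barrier is self-concordant [10]. That fact needs its own proof. It follows from a reverse Cauchy–Schwarz inequality and a derivative estimate [9, Section 4.3], or from Gårding's theory of hyperbolic polynomials [4] and Güler's computation with their roots [5].

After fixing notation in Section 2, we prove the duality theorem in Section 3. We write the domain of the barrier as a union of plane quadrants, on each of which the barrier is $-\log p-\log r$. The conjugate and the dual cone can then be read from a single identity, for every proper convex function. The substitution $x=pz$ involved here is standard for perspective functions [3], and optimization along rays also underlies Hildebrand's duality [6, Section 5]. Taking the slack $r$ as a further coordinate makes the whole problem separate. The original statement needs two corrections: the conjugate contains a constant $-2$, and it is a barrier if and only if the conjugate of the constraint function has a relatively open domain.

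In Section 4 we treat convex quadratic constraints. We keep Güler's final computation and replace everything before it by one application of the intermediate value theorem. The same sign-change device appears in the usual proof of Aczél's inequality [1], so the gain in this section is a shorter route through known ideas. It needs no matrix factorization, change of variables, or theorem about another cone.

## 2 Conic Formulation and Barrier Functions

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex. Following the sign convention of [13], we define the conjugate of a function and the dual of a cone by

$$f^*(s)=\sup_x\{-s^Tx-f(x)\},\qquad \mathcal C^*=\{s\mid s^Tx\ge0\text{ for all }x\in\mathcal C\}.$$

A conjugate is a supremum of affine functions, so it is convex and lower semicontinuous. We use the following textbook facts from [11], where ri denotes relative interior.

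- A proper convex function has an affine minorant, so $\operatorname{dom}f^*\neq\emptyset$. If $f$ is also closed, then $f^{**}=f$ (Section 12).
- A proper convex function is continuous relative to the relative interior of its domain (Theorem 10.1).
- A nonempty convex set $S$ satisfies $\operatorname{ri}\operatorname{cl}S=\operatorname{ri}S\ne\emptyset$. The open segment from a point of $\operatorname{ri}S$ to a point of $\operatorname{cl}S$ lies in $\operatorname{ri}S$ (Theorems 6.1–6.3).

A convex function $G$ is a *barrier* for a closed convex cone $\mathcal C$ if it is finite on $\operatorname{ri}\mathcal C$ and tends to $+\infty$ along every sequence in $\operatorname{ri}\mathcal C$ converging to a relative boundary point. For solid cones this is the usual definition. We call $G$ *$\nu$-logarithmically homogeneous* if $G(tx)=G(x)-\nu\log t$ for $t>0$. A $C^3$ barrier for a solid cone is *self-concordant with parameter $\nu$* if, at all interior points $x$ and for all directions $h$,

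$$|\nabla^3G(x)[h,h,h]|\le2\,(\nabla^2G(x)[h,h])^{3/2},\tag{1}$$

$$|\nabla G(x)[h]|\le\sqrt\nu\,(\nabla^2G(x)[h,h])^{1/2}.\tag{2}$$

Write $\bar x=(p,q,x)$ and $\bar s=(u,v,s)$ for primal and dual points of $\mathbb R\times\mathbb R\times\mathbb R^n$. Zhang's construction is

$$\Omega=\{\bar x\mid p>0,\ q-pf(x/p)>0\},\qquad\mathcal K=\operatorname{cl}\Omega,$$

$$F(\bar x)=-\log p-\log(q-pf(x/p))\quad\text{for }\bar x\in\Omega,$$

with $F=+\infty$ outside $\Omega$. Allowing $q=pf(x/p)$, as in [13], does not change the closure.

The set $\Omega$ is convex, since it consists of the positive multiples of the convex set $\{(1,y,z)\mid y>f(z)\}$. If $f$ is finite everywhere, then $\Omega$ is open and hence equals $\operatorname{int}\mathcal K$. In that case the constraint $f(x)\le0$ reads $(1,0,x)\in\mathcal K$.

Finally, we set $-\log a=+\infty$ for $-\infty\le a\le0$. Then $-\log$ is continuous and nonincreasing as an extended-valued function, and

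$$\sup_{t>0}\,(\log t-at)=-1-\log a\qquad\text{for every }a\in\mathbb R.\tag{3}$$

Indeed, the maximum is at $t=1/a$ if $a>0$, and otherwise we let $t\to\infty$.

## 3 The Dual Cone and the Conjugate Barrier

**Theorem 3.1** *Let $f$ be proper and convex. Then*

$$\mathcal K^*=\operatorname{cl}\{\bar s\mid v>0,\ u-vf^*(s/v)\ge0\},\tag{4}$$

*and*

$$F^*(\bar s)=-2-\log v-\log(u-vf^*(s/v))\quad\text{for }v>0,\tag{5}$$

*while $F^*(\bar s)=+\infty$ for $v\le0$. In particular, $F^*$ is 2-logarithmically homogeneous.*

**Proof.** The points of $\Omega$ are exactly $\bar x=(p,\ pf(z)+r,\ pz)$ with $z\in\operatorname{dom}f$ and $p,r>0$. Fix $\bar s$ and put $w(z)=u+vf(z)+s^Tz$. Then

$$\bar s^T\bar x=p\,w(z)+rv,\qquad F(\bar x)=-\log p-\log r.\tag{6}$$

Let $\omega=\inf_{z\in\operatorname{dom}f}w(z)$. For $v>0$, the definition of $f^*$ says that $\omega=u-vf^*(s/v)$.

By (6) and (3),

$$F^*(\bar s)=\sup_z\,\sup_{p>0}\,(\log p-p\,w(z))+\sup_{r>0}\,(\log r-rv)=-2-\log\omega-\log v.$$

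This proves the assertions about $F^*$.

By (6) again, $\bar s\in\mathcal K^*$ if and only if $v\ge0$ and $\omega\ge0$. The set in braces in (4) is therefore $\mathcal K^*\cap\{v>0\}$. It contains $\bar s^0=(f^*(s^0),1,s^0)$ for any $s^0\in\operatorname{dom}f^*$. Hence it contains $\bar s+\varepsilon\bar s^0$ for all $\bar s\in\mathcal K^*$ and $\varepsilon>0$, and so it is dense in the closed cone $\mathcal K^*$.

**Q.E.D.**

If $f$ is closed, we may apply the theorem to $f^*$, with the first two coordinates interchanged, to get $F^{**}=F$. Thus the two functions are conjugate to each other. The constant $-2$ in (5) is omitted in [13], and it has no effect on the algorithm there.

Theorem 3.2 of [13] also asserts that $F^*$ is a barrier for $\mathcal K^*$. The next statement covers every case in which this is true.

**Proposition 3.2** *Let $f$ be proper and convex. Then $F^*$ is a barrier for $\mathcal K^*$ if and only if $\operatorname{dom}f^*$ is relatively open.*

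**Proof.** By Theorem 3.1, the convex set

$$D=\operatorname{dom}F^*=\{\bar s\mid v>0,\ u>vf^*(s/v)\}$$

has closure $\mathcal K^*$. A point with $v>0$ lies in the affine hull of $D$ exactly when $s/v$ lies in the affine hull of $\operatorname{dom}f^*$. Since $f^*$ is continuous relative to $\operatorname{ri}\operatorname{dom}f^*$, we obtain

$$\operatorname{ri}\mathcal K^*=\operatorname{ri}D=\{\bar s\in D\mid s/v\in\operatorname{ri}\operatorname{dom}f^*\}.$$

If $\operatorname{dom}f^*$ is relatively open, then $F^*$ is finite exactly on $\operatorname{ri}\mathcal K^*$, and lower semicontinuity makes it a barrier. Otherwise $F^*$ is finite at some relative boundary point. By convexity it is bounded above on a segment from that point into $\operatorname{ri}\mathcal K^*$, so it is not a barrier.

**Q.E.D.**

The condition holds whenever $f^*$ is finite everywhere. It also holds for every convex quadratic $f$, since $\operatorname{dom}f^*$ is then an affine subspace. Smoothness and strict convexity of $f$ do not suffice. For $f(x)=e^x$ we have $\operatorname{dom}f^*=(-\infty,0]$ and $f^*(0)=0$, so $F^*$ takes the value $-2$ at the boundary point $(1,1,0)$ of $\mathcal K^*$.

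For several constraints $f_1,\dots,f_m$, let $\Omega_i$, $\mathcal K_i$ and $F_i$ be built from $f_i$. The dual function used in [13] is, up to a constant, $\sum_iF_i^*(\bar s_i)$, and (5) gives it term by term.

## 4 Self-Concordance for Quadratic Constraints

Let $f(x)=\frac12x^TQx+b^Tx+c$, where $Q\succeq0$ may be singular or zero. On $\Omega$ we have $F=-\log P$, where

$$P(\bar x)=pq-\tfrac12x^TQx-p\,b^Tx-cp^2.$$

This polynomial is positive on $\Omega$ and nonpositive on the hyperplane $p=0$.

**Lemma 4.1** *Let $f$ be convex quadratic, let $\bar x\in\Omega$, and let $h\in\mathbb R^{n+2}$ have a nonzero first component. Then there are real numbers $\alpha,\beta$ such that*

$$P(\bar x+th)=P(\bar x)(1-\alpha t)(1-\beta t)\qquad\text{for all }t\in\mathbb R.$$

**Proof.** The left side is positive at $t=0$ and nonpositive where the line meets $p=0$. So it has a real root $t_0\ne0$. Division by $1-t/t_0$ leaves a real polynomial of degree at most one with constant term $P(\bar x)$.

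**Q.E.D.**

The following result contains Theorems 4.2 and 4.3 of [13].

**Theorem 4.2** *Let $f_1,\dots,f_m$ be convex quadratic functions on $\mathbb R^n$. Then*

$$\Phi(\bar x)=-m\log p-\sum_{i=1}^m\log(q-pf_i(x/p))$$

*is a $2m$-logarithmically homogeneous self-concordant barrier for $\bigcap_i\mathcal K_i$, with parameter $2m$.*

**Proof.** The interior of the cone is the convex set $\bigcap_i\Omega_i$, which contains $(1,q,0)$ for large $q$. There $\Phi=-\log\prod_iP_i$, where $P_i$ is the quadratic form built from $f_i$. This gives the homogeneity. At a boundary point all $P_i\ge0$, and either $p=0$ or some $P_i=0$. In both cases $\prod_iP_i=0$, so $\Phi$ tends to $+\infty$ at the boundary.

Let $\bar x$ be an interior point and let $h$ have a nonzero first component. By Lemma 4.1 there are real $\lambda_1,\dots,\lambda_{2m}$ such that, for small $|t|$,

$$\Phi(\bar x+th)=\Phi(\bar x)-\sum_{j=1}^{2m}\log(1-\lambda_jt).$$

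The first three derivatives at $t=0$ are

$$\sum_j\lambda_j,\qquad\sum_j\lambda_j^2,\qquad2\sum_j\lambda_j^3.$$

The second is nonnegative. Inequality (1) holds because $|\lambda_j|\le(\sum_k\lambda_k^2)^{1/2}$ for each $j$, and (2) with $\nu=2m$ is the Cauchy–Schwarz inequality. These three conclusions extend to all $h$ by continuity. Hence $\Phi$ is convex and self-concordant.

**Q.E.D.**

This is the property from which [13] obtains its $O(\sqrt m\log\frac1\epsilon)$ iteration bound, through the path-following theory of [10]. We close by showing that, for one constraint, the quadratic hypothesis cannot be relaxed.

**Proposition 4.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $C^3$. Suppose that $F$ satisfies (1) on all of $\Omega$, with some constant $M$ in place of $2$. Then $f$ is a polynomial of degree at most two.*

**Proof.** Fix $x,k\in\mathbb R^n$, and put $A=\nabla^2f(x)[k,k]$ and $B=\nabla^3f(x)[k,k,k]$. For $r>0$ take $\bar x=(1,f(x)+r,x)$ and $h=(0,\nabla f(x)^Tk,k)$. As $t\to0$,

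$$F(\bar x+th)=-\log\Big(r-\frac A2t^2-\frac B6t^3+o(t^3)\Big)=-\log r+\frac A{2r}t^2+\frac B{6r}t^3+o(t^3).$$

The hypothesis gives $|B|/r\le M(A/r)^{3/2}$, that is, $|B|\le MA^{3/2}r^{-1/2}$. Letting $r\to\infty$ yields $B=0$. Since $x$ and $k$ were arbitrary, the symmetric form $\nabla^3f$ vanishes identically.

**Q.E.D.**
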